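# Bayesian estimation of a spectral density without a Sobolev constraint: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rousseau and Kruijer [11] obtained adaptive posterior rates in the FEXP model for priors confined to a Sobolev ball, and left open whether this confinement is needed. Let the true spectral density have Sobolev regularity $\beta>1/2$, and let the prior on the coefficients be subject only to the usual lower bound on its density. If the prior on the order $k$ has Poisson-type tails, we prove that their rate still holds. If it decays like $\exp(-k^\alpha)$, $0<\alpha\le1$, then all such posteriors are consistent for the $L_2$-norm on log-spectral densities if and only if $\alpha>2/(4\beta+1)$. Otherwise there are a fixed prior and a fixed truth for which the error grows faster than any power of $n$ along a subsequence. The example rests on an exponentially deep well in the log-spectrum that the exact likelihood hardly sees. For Poisson-type tails and a bounded log short-memory part, we also find the worst-case rate when $1/4<\beta\le1/2$, and show that consistency can fail when $\beta<1/4$.

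*Keywords:* Bayesian nonparametrics, posterior inconsistency, lower bounds, long memory, FEXP model, Toeplitz determinants

## 1. Introduction

Consider observations $X=(X_1,\dots,X_n)$ from a centred stationary Gaussian series with spectral density

$$f_o=e^{d_o\eta+w_o},\qquad \eta(\lambda)=-2\log|1-e^{i\lambda}|=\sum_{j\ge1}\frac2j\cos(j\lambda),\qquad w_o(\lambda)=\sum_{j\ge0}\theta_{o,j}\cos(j\lambda).\tag{1.1}$$

The memory parameter $d_o$ lies in $D=[-\frac12+t,\frac12-t]$ for a fixed $t\in(0,\frac12)$, and $\theta_o$ lies in the Sobolev ball $\Theta(\beta,L_o)=\{\theta:\sum_j\theta_j^2(1+j)^{2\beta}\le L_o\}$. The FEXP model of order $k$ is

$$\mathcal F_k=\Big\{f=e^{d\eta+w_f}:\ d\in D,\ w_f=\sum_{j=0}^k\theta_j\cos(j\lambda),\ \theta\in\mathbb R^{k+1}\Big\}.$$

A prior $\pi$ on $(d,k,\theta)$ and the exact Gaussian likelihood define a posterior $\pi(\cdot|X)$. Its accuracy is measured by

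$$l(f,f_o)=\frac1{2\pi}\int_{-\pi}^{\pi}(\log f-\log f_o)^2\,d\lambda .$$

Rousseau, Chopin and Liseo [10] found nearly minimax rates for priors supported by a Sobolev ball of finite radius $L$ and regularity greater than $1/2$. Rousseau and Kruijer [11] (RK below) proved the adaptive rate $(n/\log n)^{-\beta/(2\beta+1)}$, with a constant free of $L$. They suggested that $L=\infty$ might be allowed and reported that they had no proof. The constraint is also imposed in [8]. Gao and Zhou [3] remove the logarithm for short memory and $\beta>3/2$, with a prior restricted to $\sum j|\theta_j|<B$. Unbounded coefficients are treated by Rivoirard and Rousseau [9] for log-densities of independent observations, where no Toeplitz matrices arise.

We determine how far RK's theorem extends once the constraint is removed. Their suggestion is correct for their priors on $k$. For tails $\exp(-k^\alpha)$ there is a threshold at $\alpha=2/(4\beta+1)$. Across it, the worst-case error jumps from a negative power of $n$ to the exponential of a positive power.

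The failure has the following cause. Over a frequency band of width $a$, the spectral density can be deleted and replaced by leakage from two adjacent peaks, at a cost of order $(na)^2$ in log-likelihood. Inside the band, a trigonometric polynomial of degree $k$ is then free to fall to a depth of about $e^{ka}$. A log-likelihood budget $s$ therefore buys an enormous error once $k\sqrt s$ exceeds $n$ by a logarithmic factor. We construct tests showing that, up to logarithms, this cannot happen earlier.

That slowly decaying prior mass on complex models can cause inconsistency is known from Barron, Schervish and Wasserman [1]. The effect of a mismatch between the loss and the testing distance is studied in [5], and our upper bounds follow the prior mass and testing scheme of [1, 4]. The new ingredients are the hidden well (Proposition 3.4) and tests valid on the whole of $\mathcal F_k$ (Proposition 3.6).

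*Notation:* An integral over frequencies written without $d\lambda$ is taken against $d\lambda/(2\pi)$ on $[-\pi,\pi]$. The corresponding $L_2$-norm is $\|\cdot\|$, which also denotes the Euclidean norm. The matrix $T_n(f)$ has entries $\int e^{i(j-l)\lambda}f$; this differs from RK's convention by a rescaling of the data. The density of $N(0,T_n(f))$ is $p_f$, with expectation $E_f$, and $E_o=E_{f_o}$. Inequalities between matrices refer to quadratic forms. We write $\Theta_k(\beta,L)$ for the Sobolev ball in $\mathbb R^{k+1}$, and $F_b=\sum_{|j|<b}(1-|j|/b)e^{ij\lambda}$ for the Fejér kernel.

## 2. Main results

Fix $L_o,M_o>0$. Let $\mathcal C(\beta)$ be the set of densities (1.1) with $d_o\in D$, $\theta_o\in\Theta(\beta,L_o)$ and $\|w_o\|_\infty\le M_o$. For $\beta>1/2$ the last condition is automatic when $M_o^2\ge L_o\sum_j(1+j)^{-2\beta}$.

The priors have the form $\pi=\pi_d\pi_k\pi_{\theta|k}$. As in [10], $\pi_d$ is a fixed density on $D$, bounded away from zero. The only condition on the densities $\pi_{\theta|k}$ is RK's lower bound: for some $c_0>0$ and all large $k$,

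$$\pi_{\theta|k}(\theta)\ge e^{-c_0k\log k},\qquad\theta\in\Theta_k(\beta,L_o).\tag{2.1}$$

Their supports are unrestricted. For the order we assume $e^{-c_1\psi(k)}\le\pi_k(k)\le e^{-c_2\psi(k)}$ for some $c_1,c_2>0$ and all large $k$, with two choices of $\psi$.

**Poisson type:** $\psi(k)=k\log k$. This is RK's random sieve.

**Type $\alpha$:** $\psi(k)=k^\alpha$ with $0<\alpha\le1$. Geometric priors have $\alpha=1$.

Put

$$k_n=(n/\log n)^{1/(2\beta+1)},\qquad\epsilon_n=k_n^{-\beta},\qquad s_n=n\epsilon_n^2=k_n\log n,\qquad\alpha^*=\frac2{4\beta+1}.$$

**Theorem 2.1.** *Let $\beta>0$ and let $\pi_k$ be any prior of type $\alpha$.*

*(i) Suppose $\alpha>\alpha^*$ and $0<\zeta<(1/\alpha^*-1/\alpha)/(2\beta+1)$. Under (2.1), for large $n$,*

$$\sup_{f_o\in\mathcal C(\beta)}E_o\,\pi\big(l(f,f_o)>n^{-\zeta}\,\big|X\big)\le e^{-s_n}.$$

*(ii) Suppose $\alpha<\alpha^*$. There are densities $\pi_{\theta|k}$ satisfying (2.1) and a truth $f_o\in\mathcal C(\beta)$, neither depending on $n$, such that for some $c>0$*

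$$\liminf_{n\to\infty}E_o\,\pi\big(l(f,f_o)\le\exp(n^c)\,\big|X\big)=0.\tag{2.2}$$

*(iii) If $\alpha=\alpha^*$ and $\beta>1/2$, the conclusion of (ii) holds with $n^R$ in place of $\exp(n^c)$, simultaneously for all $R>0$.*

In RK's range $\beta>1/2$, condition (2.1) thus guarantees consistency exactly when $\alpha>\alpha^*$. For Poisson-type priors, define

$$r_n^2=\epsilon_n^2\max(1,k_n\epsilon_n^2)=\begin{cases}(n/\log n)^{-2\beta/(2\beta+1)},&\beta\ge1/2,\\ (n/\log n)^{-(4\beta-1)/(2\beta+1)},&\beta\le1/2.\end{cases}$$

**Theorem 2.2.** *Let $\pi_k$ be any prior of Poisson type.*

*(i) Let $1/4<\beta_1\le\beta_2$, and assume (2.1) for $\beta=\beta_1$. There is a constant $l_0$ such that, for large $n$, all $\beta\in[\beta_1,\beta_2]$ and all $f_o\in\mathcal C(\beta)$,*

$$E_o\,\pi\big(l(f,f_o)>l_0^2r_n^2\,\big|X\big)\le e^{-s_n}.$$

*For a fixed $\beta>1/4$, the same bound holds under the deterministic sieve $k=\lfloor Ak_n\rfloor$, $A>0$.*

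*(ii) Let $1/4\le\beta\le1/2$ and $0<\omega_n\to0$. There are densities $\pi_{\theta|k}$ satisfying (2.1) and a truth $f_o\in\mathcal C(\beta)$, neither depending on $n$, such that*

$$\liminf_{n\to\infty}E_o\,\pi\big(l(f,f_o)\le\omega_nr_n^2\,\big|X\big)=0 .$$

*(iii) If $0<\beta<1/4$, there are such densities and such a truth for which (2.2) holds for some $c>0$.*

For $\beta_1>1/2$, part (i) is RK's Theorem 2.1 with $L=\infty$, and with $e^{-s_n}$ in place of their remainder $n^{-3}$. On $\mathcal C(\beta)$, their rate extends to $\beta=1/2$ and no further.

The mechanism behind both theorems can be stated without a prior.

**Theorem 2.3.** *Let $k=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$. Among tests of level $1/2$ of white noise, $f=1$, against $\{f\in\mathcal F_k:l(f,1)\ge1\}$, let $b_n$ be the infimum of the maximal type II error. Then*

$$-\log b_n=n^{\min(1-\kappa/2,\ 2-2\kappa)+o(1)}.$$

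The hidden well gives the exponent $2-2\kappa$. It does not come from a loss of identifiability. For fixed $d$ and $k<n$, the equality $T_n(f)=T_n(g)$ implies $\int(f-g)\log(f/g)=0$, so that $f=g$. In Theorem 2.1(iii) the offending models have order only $n^{1-1/(4\beta+2)+o(1)}$.

The priors in our lower bounds are built for the purpose. They show what (2.1) can guarantee, and we do not assert that Gaussian priors, for instance, fail. We do not claim that $\zeta$ is optimal, and we leave open the boundary case $\alpha=\alpha^*$ when $\beta\le1/2$.

## 3. Proofs of Theorems 2.1–2.3

In Sections 3.1–3.3, $c$ and $C$ denote positive constants depending only on $t$ and, where it appears, on a bound $M$. The sample size exceeds a threshold with the same dependence. Afterwards, constants may also depend on the fixed quantities of Section 2.

### 3.1. Notation and preliminary results

For $x\in\mathbb R^n$ we have $x'T_n(f)x=\int Pf$, where $P=|\sum x_je^{ij\lambda}|^2$ has degree less than $n$ and $\|P\|_\infty\le n\int P$. The letter $P$ always denotes such a polynomial. For $d\in D$,

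$$|1-e^{i\lambda}|/4\le e^{d\eta(\lambda)}\le C|\lambda|^{2t-1}.$$

The arc $|\lambda|\le1/n$ carries at most a fraction $1/\pi$ of $\int P$. Hence

$$\|P\|_\infty\le Cn^2e^{\|w_f\|_\infty}\int Pf.\tag{3.1}$$

The form of the Gaussian density gives

$$T_n(f)\ge T_n(g)\ \Longrightarrow\ p_f\ge\Big(\frac{\det T_n(g)}{\det T_n(f)}\Big)^{1/2}p_g\quad\text{on }\mathbb R^n.\tag{3.2}$$

If $\int p_f\,d\pi(f)\ge e^{-\Delta}p_g$ on $\mathbb R^n$, Bayes' formula gives, for any set $B$ and any test $\phi$,

$$E_g\pi(B|X)\le E_g\phi+e^{\Delta}\int_BE_f(1-\phi)\,d\pi(f).\tag{3.3}$$

Let $\mathrm{Ch}_{2r}$ be the Chebyshev polynomial of degree $2r$. For $0<a\le1$ we use Dolph's window [2], $Q_{r,a}(\lambda)=\mathrm{Ch}_{2r}(\cos(\lambda/2)/\cos(a/2))$, which is a cosine polynomial of degree $r$. Since $1/\cos x\ge\cosh x$ on $[0,\pi/2)$,

$$|Q_{r,a}|\le1\ \text{ on }\ a\le|\lambda|\le\pi,\qquad-1\le Q_{r,a}\le Q_{r,a}(0),\qquad Q_{r,a}(0)\ge e^{ra}/2.\tag{3.4}$$

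Call two elements of $\mathcal F_k$ *neighbours* if each of their parameters $d,\theta_0,\dots,\theta_k$ differs by at most $n^{-3}$. Write $g^\pm=e^{\pm1/n}g$.

**Lemma 3.1.** *If $k<n$, $f$ and $g$ are neighbours in $\mathcal F_k$, and $\|w_g\|_\infty\le n$, then $e^{-1}p_{g^-}\le p_f\le e\,p_{g^+}$.*

*Proof.* Let $h=e^{d\eta+w_g}$ with $d\in D$, and split $\int Ph|\eta|$ at $|\lambda|=e^{-3n/t}$. On the outer part, $|\eta|\le Cn$. The inner part is at most $C\|P\|_\infty e^ne^{-3n}\le\int Ph$, by (3.1). Thus $|\partial_d\log\int Ph|\le Cn$. As $\|w_f-w_g\|_\infty\le n^{-2}$, it follows that $T_n(g^-)\le T_n(f)\le T_n(g^+)$. Now apply (3.2). ∎

We use the following classical facts, for which see [12]. Let $V_j(f)$ be the minimum of $\int|q(e^{i\lambda})|^2f$ over monic real polynomials $q$ of degree $j$. It is the variance of an observation given the $j$ preceding ones. The minimizer has its zeros in the unit disc, $V_j(f)$ decreases to $\exp\int\log f$, and $\det T_n(f)=\prod_{j<n}V_j(f)$. Therefore

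$$S_n(f)=\log\det T_n(f)-n\int\log f$$

is nonnegative and nondecreasing in $n$. For a cosine polynomial $w$ with coefficients $\theta_j$, the strong Szegő theorem states that $S_n(e^w)\to\frac14\sum j\theta_j^2$.

**Lemma 3.2.** *For every $k$ and every $f\in\mathcal F_k$, we have $S_n(f)\le C(\log n+\sum_jj\theta_j^2)$.*

*Proof.* Heine's formula writes $\det T_n(f)$ as the integral of $\prod_{j\le n}f(\lambda_j)$ against a fixed positive measure. By Hölder's inequality,

$$S_n(f)\le(1-t)S_n(e^{d'\eta})+tS_n(e^{w_f/t}),\qquad d'=d/(1-t).$$

The last term is at most $\sum j\theta_j^2/(4t)$. The partial autocorrelations of $e^{d'\eta}$ are $d'/(j-d')$ (Hosking [6]), and $|d'|$ is bounded away from $1/2$. So

$$S_n(e^{d'\eta})=-\sum_{j\ge1}\min(j,n)\log\Big(1-\frac{d'^2}{(j-d')^2}\Big)\le C\log n.\qquad∎$$

**Lemma 3.3.** *Let $f_o$ be as in (1.1) and let $g=f_oe^u$ with $u$ even. Suppose $\|w_o\|_\infty,\|u\|_\infty\le M$. For every statistic $0\le Z\le1$,*

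$$E_oZ\le e^{C(1+n\|u\|^2)}(E_gZ)^c.$$

*Proof.* The eigenvalues $a_1,\dots,a_n$ of $T_n(f_o)^{-1}T_n(g)$ lie in $[e^{-M},e^M]$. Let $\varphi_0,\dots,\varphi_{n-1}$ be the orthonormal polynomials for the weight $f_o$, and put $\mathcal K=\sum|\varphi_j|^2$. The matrix $(\int(e^u-1)\varphi_j\bar\varphi_lf_o)_{j,l}$ has eigenvalues $a_j-1$. Bessel's inequality gives

$$\sum(a_j-1)^2\le\int(e^u-1)^2\mathcal Kf_o .$$

Now $\mathcal K(\lambda)$ is the supremum of $|q(e^{i\lambda})|^2/\int|q|^2f_o$ over polynomials of degree less than $n$. Each such $q$ equals its convolution with $\sum_{0\le j<n}e^{ij\lambda}$, so Cauchy–Schwarz yields

$$\mathcal K\le nF_n*(1/f_o)\le CnF_n*|\cdot|^{2d_o}.$$

If $d_o\le0$, the last convolution is at most $C|\lambda|^{2d_o}$: split the integral at distance $|\lambda|/2$ from the singularity and use $F_n(x)\le C/|x|$. If $d_o>0$, it is at most $|\lambda|^{2d_o}+Cn^{-2d_o}$, by subadditivity and $F_n(x)\le C\min(n,1/(nx^2))$. In both cases

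$$\mathcal Kf_o\le Cn\{1+(n|\lambda|)^{2t-1}1_{|\lambda|\le1/n}\},$$

and so $\sum(a_j-1)^2\le C(1+n\|u\|^2)$.

For $\nu=e^{-M}/2$, a Gaussian integral and Taylor's formula give

$$\log E_g(p_{f_o}/p_g)^{1+\nu}=\frac12\sum_j\{\nu\log a_j-\log(1+\nu-\nu/a_j)\}\le C\sum_j(a_j-1)^2 .$$

Apply Hölder's inequality to $E_g(Zp_{f_o}/p_g)$. ∎

### 3.2. A well hidden from the likelihood

**Proposition 3.4.** *Let $1\le k<n$ and $0<s\le n$. In each of the following cases there is a cosine polynomial $v$ of degree at most $k$ with the stated norm.*

*(a) If $k\sqrt s\ge4n\log n$, then $\|v\|^2\ge\exp(k\sqrt s/n)$.*

*(b) If $k\sqrt s\le n$, then $\|v\|^2\ge ks^2/(2n^2)$, with $v=sF_k/n$.*

*In both cases, every $f\in\bigcup_j\mathcal F_j$ with $\|w_f\|_\infty\le M$ and coefficients $\theta$ satisfies*

$$p_{fe^v}(x)\ge\exp\Big\{-C\Big(s+\log n+\sum_jj\theta_j^2\Big)\Big\}\,p_f(x)\qquad\text{for all }x\in\mathbb R^n.\tag{3.5}$$

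*Proof.* For (3.5) it suffices that $T_n(fe^v)\ge T_n(f)$, and that $v\le\bar v$ for a cosine polynomial $\bar v$ whose coefficients $\bar v_j$ satisfy

$$n\bar v_0+\sum j\bar v_j^2\le Cs.\tag{3.6}$$

Indeed, $\log\det T_n(fe^v)-\log\det T_n(f)$ is then at most $n\bar v_0+S_n(fe^{\bar v})$, and Lemma 3.2 and (3.2) apply.

In case (b), $v\ge0$. We take $\bar v=v$, for which $n\bar v_0=s$ and $\sum j\bar v_j^2\le2k^2s^2/n^2\le2s$. The norm bound follows from $\|F_k\|^2\ge2k/3$.

In case (a), set

$$a=\sqrt s/n,\qquad r=\lceil30na\rceil,\qquad b=\lfloor1/a\rfloor\le k,\qquad G=10rF_b/b,\qquad v=G+\frac{2-Q_{k,a}}n .$$

Then $0\le G\le10r$. Also $G\ge4r$ on $|\lambda|\le2a$, because $F_b\ge4b/\pi^2$ on $|\lambda|\le\pi/b$. By (3.4), $v\le\bar v=G+3/n$ everywhere, and $v\ge G+1/n$ on $|\lambda|\ge a$. Condition (3.6) holds, since $n\bar v_0=10rn/b+3$ and $\sum j\bar v_j^2\le200r^2$. As $e^{ka}\ge n^4$,

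$$|v(0)|\ge\frac{e^{ka}}{4n},\qquad\|v\|^2\ge\frac{v(0)^2}{2k+1}\ge e^{ka}.$$

It remains to prove $T_n(fe^v)\ge T_n(f)$. We need a local Remez-type inequality of a familiar kind (compare [7]), which we derive by interpolation. For $y\in[0,1]$, interpolate $P$ by an algebraic polynomial at the nodes $x_j=a+(j+y)a/r$, $0\le j<r$. On $[-a,a]$ the Lagrange basis polynomials are bounded by

$$\frac{(3r)^{r-1}}{j!\,(r-1-j)!}\le(6e)^r\le e^{3r}.$$

By Bernstein's inequality, the remainder there is at most $(3an)^r\|P\|_\infty/r!\le e^{-r}\|P\|_\infty$. Averaging over $y$ gives

$$\max_{|\lambda|\le a}P\le e^{3r}\,\frac ra\int_a^{2a}P\,d\lambda+e^{-r}\|P\|_\infty .$$

We have $\int f\le C$, $r/a\le31n$, $r\ge120\log n$, and $f\ge c/n$ on $[a,2a]$. With (3.1), these give

$$\int_{|\lambda|\le a}Pf\le Cn^2e^{3r}\int_{[a,2a]}Pf+Cn^2e^{-r}\int Pf\le(e^{4r}-1)\int_{[a,2a]}Pf+n^{-2}\int Pf .$$

Consequently

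$$\int Pfe^v\ge e^{1/n}\Big\{\int_{|\lambda|>a}Pf+(e^{4r}-1)\int_{[a,2a]}Pf\Big\}\ge e^{1/n}(1-n^{-2})\int Pf\ge\int Pf.\qquad∎$$

### 3.3. Tests on the unbounded model

Write $J(f,g)=\int\min(u^2,|u|)$, where $u=\log(f/g)$.

**Lemma 3.5.** *Let $1\le k<n$, let $g\in\mathcal F_k$ with $\|w_g\|_\infty\le M$, and let $\mathcal A\subset\{f\in\mathcal F_k:\|w_f\|_\infty\le n\}$. There is a test $\phi$ for which both $E_g\phi$ and $\sup_{\mathcal A}E_f(1-\phi)$ are at most*

$$\sup_{f\in\mathcal A}\exp\{-cnJ(f,g)+Ck(\log n+\|w_f\|^2)\}.$$

*Proof.* Let $\rho(h,g)$ be the Hellinger affinity of $p_h$ and $p_g$, for $h\in\mathcal F_k$. Using $S_n((h+g)/2)\ge0$ and then Lemma 3.2,

$$\begin{aligned}-\log\rho(h,g)&=\tfrac12\log\det T_n\big(\tfrac{h+g}2\big)-\tfrac14\log\det T_n(h)-\tfrac14\log\det T_n(g)\\&\ge\frac n2\int\log\cosh\Big(\frac12\log\frac hg\Big)-\frac{S_n(h)+S_n(g)}4\\&\ge cnJ(h,g)-C(\log n+k+k\|w_h\|^2).\end{aligned}$$

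The coefficients of elements of $\mathcal A$ are bounded by $2n$. We can therefore choose at most $e^{Ck\log n}$ points $h\in\mathcal A$ such that every $f\in\mathcal A$ is a neighbour of one of them. Let $\phi=\max_h1\{p_{h^+}>p_g\}$. Then $E_g\phi\le\sum_h\rho(h^+,g)$. By Lemma 3.1, $E_f(1-\phi)\le e\,\rho(h^+,g)$ when $f$ is a neighbour of $h$. Finally, $J(h^+,g)\ge J(h,g)-2/n$. ∎

**Proposition 3.6.** *There is $C_0=C_0(t,M)$ with the following property. Let $k\ge1$, $\log n\le s\le n$ and $k\sqrt{s\log n}\le n/C_0$. Let $g\in\mathcal F_k$ with $\|w_g\|_\infty\le M$, and put $\gamma=(s+k\log n)/n$. Then some test $\phi$ has $E_g\phi\le e^{-s}$, and $E_f(1-\phi)\le e^{-s}$ for every $f\in\mathcal F_k$ with*

$$l(f,g)>C_0\gamma\big\{1+\min\big(k\gamma,\sqrt{s\log n}\big)\big\}.\tag{3.7}$$

*Proof.* Put $m=\lceil\sqrt{s/\log n}\rceil$ and $H=m\log n$. Then $n^{-m^2}\le e^{-s}$, $H\le2\sqrt{s\log n}$ and $kH\le2n/C_0$.

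We shall use twice that, for an arc $I$ of length at least $1/n$, a monic $q$ of degree $j\le n$ and $d\in D$,

$$\int_I|q|^2e^{d\eta}\ge n^{-6j-5}.\tag{3.8}$$

To see this, delete from $I$ the points where $e^{i\lambda}$ is within $n^{-3}$ of $1$ or of a zero of $q$. At least half of $I$ remains, and there the integrand is at least $n^{-6j-3}/4$.

*Step 1: large prediction variance.* Let $\phi_1=1\{\max_j|X_j|>n\}$. Then $E_g\phi_1\le2ne^{-cn^2}\le e^{-2s}$. If $V_m(f)\ge n^{4m}$, each of $X_1,\dots,X_{m+1}$ has conditional standard deviation at least $n^{2m}$ given its predecessors. Hence

$$E_f(1-\phi_1)\le n^{(1-2m)(m+1)}\le e^{-s}.$$

*Step 2: deep wells.* Suppose $V_m(f)<n^{4m}$ and $\|w_f\|_\infty>200H$. Let $\mathcal Q$ be the set of monic real polynomials of degree $m$ whose coefficients have absolute sum at most $2^m$. The polynomial $q_f$ attaining $V_m(f)$ belongs to $\mathcal Q$, as its zeros lie in the unit disc.

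Let $|w_f|$ be maximal at $\lambda_0$. By Bernstein's inequality, $|w_f|>100H$ on the arc $I=\{|\lambda-\lambda_0|\le1/(2k)\}$. If $w_f$ were positive there, (3.8) would give $V_m(f)\ge n^{94m-5}$, a contradiction. Thus

$$e^{w_f}\le n^{-100m}\quad\text{on }I\cup(-I).\tag{3.9}$$

We detect this well by prewhitening and band-pass filtering. Let $r=\lfloor n/4\rfloor$ and $a=1/(4k)$. For each of the $n$ Fourier frequencies $\mu$, the function $e^{ir\lambda}Q_{r,a}(\lambda-\mu)/Q_{r,a}(0)$ is a polynomial in $e^{i\lambda}$ of degree at most $n/2$. Taking either the real or the imaginary parts of its coefficients yields a real polynomial $b_\mu$ with $|b_\mu(e^{i\mu})|\ge1/2$. By (3.4) and Bernstein's inequality, it has three properties:

- $|b_\mu|\le1$ on the circle;
- $|b_\mu|\ge1/4$ on $|\lambda-\mu|\le1/(2n)$;
- $|b_\mu|\le2e^{-ra}\le n^{-50m}$ at distance at least $a$ from $\{\mu,-\mu\}$, provided $C_0$ is large.

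For $q\in\mathcal Q$ write $qb_\mu=\sum_ly_lz^l$, and put $Y_j(q,\mu)=\sum_ly_lX_{j+l}$ for $1\le j\le2m$. These variables are observable, since $3m+n/2\le n$. Under $f$ they form a stationary sequence with spectral density $|qb_\mu|^2f$. With $\tau=n^{-40m}$, define

$$\phi_2=1\Big\{\min_\mu\min_{q\in\mathcal Q}\max_{j\le2m}|Y_j(q,\mu)|\le\tau\Big\}.$$

Choose $\mu$ within $\pi/n\le a$ of $\lambda_0$. Splitting the integral according to (3.9),

$$E_fY_j(q_f,\mu)^2\le C4^mn^{-100m}+n^{-100m}V_m(f)\le\tau^2/n^2 .$$

Hence $E_f(1-\phi_2)\le4me^{-n^2/2}\le e^{-s}$.

Now fix $q$ and $\mu$, and work under $g$. The variance of $Y_j$ given its predecessors equals $\int|\tilde q\,b_\mu|^2g$ for some monic $\tilde q$ of degree at most $3m$. By (3.8), it is at least $e^{-M}n^{-18m-5}/16\ge n^{-24m}$. The event $\max_j|Y_j|\le2\tau$ therefore has probability at most $(2\tau n^{12m})^{2m}=4^mn^{-56m^2}$.

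On $\{\phi_1=0\}$, changing each of the $m$ free coefficients of $q$ by at most $\tau n^{-3}$ changes $Y_j$ by at most $\tau$. The set $\mathcal Q$ has a net of this mesh with at most $n^{45m^2}$ points. Thus

$$E_g\phi_2(1-\phi_1)\le n\cdot n^{45m^2}\cdot4^mn^{-56m^2}\le e^{-2s}.$$

*Step 3: the remaining densities.* Suppose $\|w_f\|_\infty\le200H$, and write $u=\log(f/g)$ and $J=J(f,g)$. We claim that

$$\|u\|^2\le C(HJ+1/n)\qquad\text{and}\qquad\|u\|^2\le C(J+kJ^2).\tag{3.10}$$

The first bound holds because $|u|\le CH$ on $|\lambda|\ge n^{-3}$, while the complementary arc contributes at most $CH^2n^{-3}$.

For the second, note that the coefficients of $u$ beyond frequency $k$ equal $2\delta/j$, where $\delta$ is the difference of the memory parameters. Applying the Hausdorff–Young inequality separately to the frequencies up to $k$ and beyond $k$ gives $\int u^4\le Ck\|u\|^4$. By Hölder's inequality on $\{|u|>1\}$,

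$$\|u\|^2\le J+J^{2/3}\Big(\int u^4\Big)^{1/3}\le J+C(kJ^2)^{1/3}\|u\|^{4/3},$$

which proves the claim.

By (3.10), $\|w_f\|^2\le C(1+\|u\|^2)\le C(1+HJ)$. Let $\phi_3$ be the test of Lemma 3.5 for

$$\mathcal A=\{f\in\mathcal F_k:\|w_f\|_\infty\le200H,\ J(f,g)>C_1\gamma\}.$$

The exponent in that lemma is at most $-cnJ+CkHJ+Ck\log n$. For $C_0$ large this is at most $-cnJ/2+Cn\gamma$, which is below $-2s$ for a suitable $C_1=C_1(t,M)$. By (3.10), after a further increase of $C_0$, every $f$ with $\|w_f\|_\infty\le200H$ that satisfies (3.7) lies in $\mathcal A$. The test $\phi=\max(\phi_1,\phi_2,\phi_3)$ has the required properties. ∎

### 3.4. Proof of Theorems 2.1(i) and 2.2(i)

Let $K=\lfloor k_n\rfloor$, or $K=\lfloor Ak_n\rfloor$ for the deterministic sieve. Let $\tilde w$ be the de la Vallée Poussin mean of $w_o$ that preserves frequencies up to $\lfloor K/2\rfloor$ and has degree at most $K$. Its multipliers lie in $[0,1]$, and $\|\tilde w\|_\infty\le3M_o$. Put

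$$g=\exp\{d_o\eta+(1-n^{-1/2})\tilde w\},\qquad\text{so that}\quad l(g,f_o)\le C\epsilon_n^2 .$$

The coefficients of any neighbour of $g^+$ in $\mathcal F_K$ have Sobolev norm at most

$$(1-n^{-1/2})\sqrt{L_o}+n^{-1}+n^{-3}(K+1)^{\beta+1/2}\le\sqrt{L_o}.$$

By (2.1), these neighbours have prior mass at least $e^{-CK\log n}$. Lemma 3.1 then gives $\int p_f\,d\pi(f)\ge e^{-Cs_n}p_g$.

Let $s=Rs_n$ for a large constant $R$. We choose $\bar k\ge K$ with $\pi(k>\bar k)\le e^{-s}$, and apply Proposition 3.6 in $\mathcal F_{\bar k}$.

*Poisson type or deterministic sieve.* We can take $\bar k=O(k_n)$. Then $\bar k\sqrt{s\log n}=O(k_n^{3/2}\log n)=o(n)$, because $\beta>1/4$. Also $\gamma=O(\epsilon_n^2)$, so the right side of (3.7) is $O(r_n^2)$. These bounds are uniform over $\beta\in[\beta_1,\beta_2]$.

*Type $\alpha>\alpha^*$.* We can take $\bar k\asymp s_n^{1/\alpha}$. Since $1/\alpha^*+1/2=2\beta+1$,

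$$\bar k\sqrt s/n=n^{-(1/\alpha^*-1/\alpha)/(2\beta+1)+o(1)}.$$

The proposition therefore applies. The right side of (3.7) is $O(\bar k\sqrt s\,(\log n)^{3/2}/n)=o(n^{-\zeta})$, and also $\epsilon_n^2=o(n^{-\zeta})$.

Let $B$ be the event in the relevant theorem, with $l_0$ large in terms of $R$. By the triangle inequality for $\sqrt l$, every $f\in B\cap\mathcal F_{\bar k}$ satisfies (3.7). So (3.3) gives $E_g\pi(B|X)\le3e^{(C-R)s_n}$, and Lemma 3.3 gives

$$E_o\pi(B|X)\le e^{Cs_n}\big(3e^{(C-R)s_n}\big)^c .$$

Here $c$ and $C$ do not depend on $R$. For $R$ large the bound is at most $e^{-s_n}$. ∎

### 3.5. Proof of Theorems 2.1(ii), (iii) and 2.2(ii), (iii)

One construction covers the four statements. The truth is a lacunary series, and near each partial sum the prior places some mass on the perturbation of Proposition 3.4.

*The perturbations.* Let $z_i=z_02^{-i}$ for $i\ge1$, where $z_0=\min(1,M_o,2^{-\beta}\sqrt{L_o})$. Given $i$ and $n$, put

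$$K=\lfloor(z_i^2/i)^{1/(2\beta)}k_n\rfloor,\qquad\tau=z_iK^{-\beta},\qquad s=K\log K .$$

Let $N=K$ for Poisson type, and $N=\min(\lfloor s^{1/\alpha}\rfloor,n-1)$ for type $\alpha$. For fixed $i$ and large $n$ we have $s\asymp s_n$ and

$$K\le N<n,\qquad s\le K\log n\le s_n,\qquad n\tau^2\ge i\,s_n,\qquad\pi_k(N)\ge e^{-c_1s}.\tag{3.11}$$

Let $v$ be the polynomial of Proposition 3.4 for degree $N$, budget $s$ and $M=2$. Recall that $s_n^{2\beta+1}=n(\log n)^{2\beta}$. For fixed $i$ and large $n$ we obtain $\|v\|^2>4\Lambda$, where $\Lambda$ is as follows.

- In Theorems 2.1(ii) and 2.2(iii), $N\sqrt s/n\ge n^{2c}$ for some $c>0$ free of $i$. Use case (a) and $\Lambda=\exp(n^c)$.
- In Theorem 2.1(iii), $N\sqrt s/n\asymp(\log n)^{2\beta}$ with $2\beta>1$. Use case (a) and $\Lambda=n^i$.
- In Theorem 2.2(ii), $N^2s\le k_n^3\log n\le n^2$ and $Ns^2/n^2\asymp r_n^2$. Use case (b) and $\Lambda=\omega_nr_n^2$.

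*The truth and the prior.* We choose $n_1<n_2<\cdots$ inductively, and write $K_i,N_i,\tau_i,v_i,\Lambda_i$ for the objects above at $n=n_i$. Let

$$w_i=\sum_{j\le i}\tau_j\cos(K_j\lambda).$$

Let $U_i\subset\mathbb R^{N_i+1}$ be the cube of half-side $n_i^{-3}$ centred at the coefficients of $w_i+1/n_i+v_i$. Take $n_i$ so large that the preceding statements hold, that $K_i\ge\log^2n_i$ and $\log n_i\ge\max(1,L_o)$, and that for $i\ge2$

$$\min(K_i,K_i^\beta)>n_{i-1},\qquad\pi(k\ge K_i)\le e^{-n_{i-1}},\qquad\|\theta\|^2\le\log n_i\ \text{ on }U_1,\dots,U_{i-1}.$$

Fix any $d_o\in D$, and put $w_o=\lim_iw_i$ and $g_i=e^{d_o\eta+w_i}$. The choice of $z_0$ ensures $f_o\in\mathcal C(\beta)$, and $\|w_o-w_i\|_\infty\le1/n_i$.

For a constant $c_3>0$ fixed below, let $\pi_{\theta|k}$ be a mixture of two uniform densities. The first has weight $\frac12e^{-c_3k\log k}$ and is uniform on $\Theta_k(\beta,L_o)$. The second is uniform on $U_i$ if $k=N_i$ for some $i$, and on $[-e^{-k},e^{-k}]^{k+1}$ otherwise. The volume of $\Theta_k(\beta,L_o)$ tends to zero, so (2.1) holds.

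From now on $n=n_i$ with $i$ large, and we drop the index from $K,N,\tau,v$. Let $B_i=\{k=N,\ \theta\in U_i\}$.

*The loss on $B_i$.* On $B_i$, $\log(f/f_o)$ differs from $v+(d-d_o)\eta$ by at most $3/n$. In case (a), $\|v\|\to\infty$. In case (b), $n\|v\|\to\infty$, and $v$ is asymptotically orthogonal to $\eta$, because $\int F_K\eta=O(\log K)=o(\|F_K\|)$. In either case

$$l(f,f_o)\ge\|v\|^2/4>\Lambda_i\quad\text{on }B_i .$$

It is therefore enough to prove that $E_o\pi(B_i^c|X)\to0$.

*The marginal likelihood.* If $f\in B_i$ and $|d-d_o|\le n^{-3}$, then $f=he^v$ for a neighbour $h$ of $g_i^+$ in $\mathcal F_N$. We have $\|w_h\|_\infty\le2$, and the coefficients of $h$ satisfy $\sum j\theta_j^2\le3K$. By (3.5) and Lemma 3.1, $p_f\ge e^{-Cs}p_{g_i}$. These $f$ have prior mass at least $cn^{-3}e^{-c_1s}$. Hence

$$\int p_f\,d\pi(f)\ge e^{-C_2s}p_{g_i},\tag{3.12}$$

where $C_2$ depends neither on $i$ nor on $c_3$. We set $c_3=C_2+1$.

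*Excluding the rest.* Let $\mathcal A=\{f\in\mathcal F_{K-1}:\|\theta\|^2\le\log n\}$. For $f\in\mathcal A$, the function $u=\log(f/g_i)$ has cosine coefficients

$$u_K=\frac{2(d-d_o)}K-\tau,\qquad u_{K+1}=\frac{2(d-d_o)}{K+1}.$$

Thus $\tau\le|u_K|+2|u_{K+1}|\le6\int|u|\le6(J+\sqrt J)$, where $J=J(f,g_i)$. Since $\tau\le1$, this gives $J\ge\tau^2/144$. By Lemma 3.5 and (3.11), there is a test $\phi$ of $g_i$ against $\mathcal A$ with both errors at most

$$\exp(-c\,i\,s_n+Cs_n)\le e^{-c_3s}.$$

The prior mass outside $B_i$ comes from four sources.

1. The orders $k<K$. All their mass lies in $\mathcal A$.
2. The cubes centred at zero with $k\ge K$. There $\|w_f\|_\infty\le1/n$, so (3.2) gives $p_f\le e\,p_h$ with $h=e^{d\eta+1/n}\in\mathcal A$.
3. The first mixture components with $k\ge K$. Their total mass is at most $e^{-c_3s}$.
4. The cubes $U_j$ with $j>i$. Their total mass is at most $e^{-n}$.

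By (3.3) and (3.12), and since $s=o(n)$,

$$E_{g_i}\pi(B_i^c|X)\le e^{-c_3s}+e^{C_2s}\{(e+1)e^{-c_3s}+e^{-n}\}\longrightarrow0 .$$

As $n\|w_o-w_i\|^2\le1/n$, Lemma 3.3 transfers this to $E_o$. ∎

### 3.6. Proof of Theorem 2.3

Let $\xi=\min(1-\kappa/2,\,2-2\kappa)$. Apply Proposition 3.4 to $f=1$. If $\kappa<2/3$, use case (b) with $s=2n/\sqrt k$. If $\kappa\ge2/3$, use case (a) with $s=(4n\log n/k)^2$. In both cases $s=n^{\xi+o(1)}$ and $l(e^v,1)\ge1$. By (3.5), every test of level $1/2$ has

$$E_{e^v}(1-\phi)\ge\tfrac12e^{-C(s+\log n)}.$$

Conversely, take $s=n^{\xi-\delta}$ with $0<\delta<\xi$. Then $k\sqrt s\le n^{1-\delta/2}$, so Proposition 3.6 applies with $g=1$, and $\gamma\to0$. If $\kappa<2/3$, then $k\gamma^2\to0$. If $\kappa\ge2/3$, then $s\le k$ and $\gamma\sqrt{s\log n}\to0$. The right side of (3.7) therefore tends to zero, and $b_n\le\exp(-n^{\xi-\delta})$ for large $n$. ∎
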